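\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black]{hyperref}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cur}{\mathcal{C}}
\newcommand{\Gau}{\mathcal{N}(0,I_d)}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cost}{Cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
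\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Accelerated R\'enyi Convergence of Underdamped Langevin Dynamics:\\ Sharp Rates for Convex and Strongly Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z_t=(Q_t,P_t)$ follow underdamped Langevin dynamics with a potential $V\in C^1(\R^d)$ and invariant probability measure $\Pi=\pi\otimes\Gau$. Write $\Ren_\alpha$ for the R\'enyi divergence of order $\alpha$ divided by $\alpha$. If $V$ is $\sigma$-strongly convex and the friction is a constant $0<\gamma\le3\sqrt{\sigma/2}$, we prove for every real $\alpha$ and every initial law with a density that
\[
\Ren_\alpha(\Law(Z_t)\|\Pi)\le\varepsilon_t\,\Ren_{1+\varepsilon_t(\alpha-1)}(\Law(Z_0)\|\Pi),\qquad \varepsilon_t=\min\{1,Ce^{-2\gamma t/3}\},
\]
with a universal constant $C$. This is hypercontractivity for $\alpha>1$ and reverse hypercontractivity for $\alpha<1$. The exponent reaches $\sqrt{2\sigma}$, and it is optimal over this class of potentials for each $\alpha\ge1$. If $V$ is only convex, the friction is $3/t$ and $Q_0=x$, we prove
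\[
\Ren_\alpha(\Law(Q_t)\|\pi)\le\frac{2}{t^2}\int\|x-y\|^2\,\pi(\dd y)\qquad\text{for all }\alpha\ge0.
\]
For this friction the constant $2$ is optimal at every order. The KL estimates of Borkowski and N\"usken concern the order $\alpha=1$, and have exponent $\sqrt\sigma$ in the strongly convex case. Our proofs rest on an energy function for controlled dynamics whose growth is bounded by the cost of the control.
\end{abstract}

\section{Introduction}

Underdamped Langevin dynamics with potential $V$ and friction $\gamma_t>0$ is the process $Z_t=(Q_t,P_t)$ given by
\begin{equation}\label{eq:UL}
\dd Q_t=P_t\dd t,\qquad \dd P_t=-\nabla V(Q_t)\dd t-\gamma_tP_t\dd t+\sqrt{2\gamma_t}\dd W_t .
\end{equation}
It preserves $\Pi=\pi\otimes\Gau$, where $\pi\propto e^{-V}$. Borkowski and N\"usken \cite{BN} showed, under regularity assumptions on the law of the solution, that its position converges in KL divergence at the rates of accelerated optimisation. For $\sigma$-strongly convex $V$ and $\gamma=2\sqrt\sigma$ they obtain
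\begin{equation}\label{eq:BN1}
\KL(\Law(Q_t)\|\pi)\le e^{-\sqrt\sigma t}\KL(\Law(Z_0)\|\Pi_0),
\end{equation}
where $\Pi_0$ is $\Pi$ with a position-dependent shift of the velocity. For convex $V$, $\gamma_t=3/t$ and an independent standard Gaussian velocity at time $\tau>0$, they obtain
\begin{equation}\label{eq:BN2}
\KL(\Law(Q_t)\|\pi)\le\frac{\tau^2\KL(\Law(Q_\tau)\|\pi)+2\W^2(\Law(Q_\tau),\pi)}{t^2}.
\end{equation}

A KL bound says little about rare events. R\'enyi divergences of order above one bound their probabilities from above by a power of their equilibrium probability, and negative orders do the same from below. For $\mu=h\nu$ put $\|h\|_\alpha=(\int h^\alpha\dd\nu)^{1/\alpha}$ and $\|h\|_0=\exp\int\ln h\dd\nu$, and define
\[
\Ren_\alpha(\mu\|\nu)=\frac{\ln\|h\|_\alpha}{\alpha-1}\quad(\alpha\in\R\setminus\{1\}),\qquad \Ren_1(\mu\|\nu)=\KL(\mu\|\nu).
\]
For $\alpha>0$ the usual R\'enyi divergence is $\alpha\Ren_\alpha$. If $h>0$, then $\Ren_\alpha(\mu\|\nu)=\Ren_{1-\alpha}(\nu\|\mu)$, and in particular $\Ren_0(\mu\|\nu)=\KL(\nu\|\mu)$. Our two main results establish acceleration on this scale of divergences.

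\begin{theorem}[R\'enyi convergence in the strongly convex case]\label{thm:sc}
Let $V\in C^1(\R^d)$ be $\sigma$-strongly convex, let the friction be a constant $0<\gamma\le3\sqrt{\sigma/2}$, and put $\lambda=2\gamma/3$.
\begin{enumerate}
\item[(a)] If $Z_0\sim\Pi$, then for measurable $f,g\ge0$ and $a_0,a_1>1$,
\begin{equation}\label{eq:two}
\E[f(Z_0)g(Z_t)]\le\|f\|_{L^{a_0}(\Pi)}\|g\|_{L^{a_1}(\Pi)}\qquad\text{whenever}\quad(a_0^{1/3}-1)(a_1^{1/3}-1)\ge e^{-\lambda t}.
\end{equation}
\item[(b)] There is a universal constant $C$ such that, whenever $\Law(Z_0)\ll\Pi$, $\alpha\in\R$ and $t\ge0$,
\begin{equation}\label{eq:main}
\Ren_\alpha(\Law(Z_t)\|\Pi)\le\varepsilon_t\,\Ren_{1+\varepsilon_t(\alpha-1)}(\Law(Z_0)\|\Pi),\qquad\varepsilon_t=\min\{1,Ce^{-\lambda t}\}.
\end{equation}
For $\alpha\ge1$ one may take $C=21$.
\end{enumerate}
\end{theorem}

With friction $3/t$ the process can be started at time $0$, and the initial velocity then plays no role (see Section \ref{sec:prelim}).

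\begin{theorem}[R\'enyi convergence in the convex case]\label{thm:c}
Let $V\in C^1(\R^d)$ be convex with $e^{-V}$ integrable, and let $\gamma_t=3/t$.
\begin{enumerate}
\item[(a)] If $Q_0=x$, then for all $t>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:point}
\Ren_\alpha(\Law(Q_t)\|\pi)\le\frac2{t^2}\int\|x-y\|^2\,\pi(\dd y).
\end{equation}
\item[(b)] More generally, start at time $\tau\ge0$ with $\E\|Q_\tau\|^2<\infty$. If $\tau>0$, assume that $\Law(Z_\tau)=(f\pi)\otimes\Gau$ with $\KL(f\pi\|\pi)<\infty$. Let $Y\sim\pi$ be coupled to $Q_\tau$ in any way. For $t>\tau$ and $\alpha\in(0,\infty)\setminus\{1\}$, put $\beta=1+(\alpha-1)\tau^2/t^2$, $\beta_*=\min\{\beta,\beta^2\}$ and
\[
\Lambda=\frac1{\beta t^2}\Big(\tau^2\ln f(Q_\tau)+\frac2{\beta_*}\E\big[\|Q_\tau-Y\|^2\,\big|\,Q_\tau\big]\Big),
\]
omitting the first term if $\tau=0$. Then
\begin{equation}\label{eq:coupling}
\Ren_\alpha(\Law(Q_t)\|\pi)\le\frac1{\alpha(\alpha-1)}\ln\E\,e^{\alpha(\alpha-1)\Lambda}.
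\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Neither theorem assumes an upper bound on $\nabla^2V$ or any regularity of the law of the solution. Applying Jensen's inequality in \eqref{eq:coupling} and letting $\alpha\uparrow1$ gives exactly \eqref{eq:BN2}. Theorem \ref{thm:sc} controls the joint law, and hence the position. Its exponent is $\frac43\sqrt\sigma$ at the friction used in \eqref{eq:BN1}, and $\sqrt{2\sigma}$ at $\gamma=3\sqrt{\sigma/2}$. It has a prefactor, so \eqref{eq:BN1} can be the better KL bound when $\sqrt\sigma t$ is of order one. Our constant for $\alpha<1$ is large and has not been optimised.
\end{remark}

For overdamped Langevin dynamics, the analogue of \eqref{eq:main} holds with $\varepsilon_t=e^{-2\sigma t}$. This is the hypercontractivity of Nelson and Gross together with the reverse inequality that goes back to Borell \cite{Nelson,Gross,Borell,MOS}. For convex $V$ and $\alpha\ge1$, Wang's Harnack inequality \cite{Wang} gives the overdamped analogue of \eqref{eq:point} with $1/(4t)$ in place of $2/t^2$. The gain from inertia is therefore the same at these orders as in KL divergence.

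\medskip
\textbf{Outline.} Section \ref{sec:opt} relates the rates to optimisation and states two corollaries and the lower bounds. Section \ref{sec:heur} explains the method and Section \ref{sec:related} discusses earlier work. Section \ref{sec:prelim} introduces controlled paths. Theorem \ref{thm:c} is proved in Section \ref{sec:c} and Theorem \ref{thm:sc} in Section \ref{sec:sc}. The Appendix proves the lower bounds and the technical lemmas.

\medskip
\textbf{Notation.} $\mathcal P_2$ is the set of probability measures on $\R^d$ with finite second moment, $\W$ is the quadratic Wasserstein distance, and $\Ent(\rho)=\int\rho\ln\rho$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives, and $\B=\{e^\psi:\psi\in C_b^\infty\}$, on $\R^d$ or $\R^{2d}$ as appropriate. The norm and inner product of vector fields in $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$.

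\subsection{Connection to convex optimisation on $\R^d$}\label{sec:opt}

Without noise, \eqref{eq:UL} becomes $\ddot x+\gamma_t\dot x+\nabla V(x)=0$. Let $x^*$ minimise $V$. For $\gamma_t=3/t$, Su, Boyd and Cand\`es \cite{SBC} proved $V(x_t)-V(x^*)\le2\|x_0-x^*\|^2/t^2$, and \eqref{eq:point} has the same constant at every order. The exponent $2\gamma/3$ and the threshold $3\sqrt{\sigma/2}$ were found for the noiseless equation by Aujol, Dossal and Rondepierre \cite{ADR}. The next two corollaries give this exponent under weak requirements on the initial law.

\begin{corollary}\label{cor:rev}
In the setting of Theorem \ref{thm:sc}, let $\alpha\ge1$ and $2C\alpha e^{-\lambda t}\le1$, where $C$ is the universal constant valid for all real orders. Then
\[
\Ren_\alpha(\Pi\,\|\Law(Z_t))\le2Ce^{-\lambda t}\KL(\Law(Z_0)\|\Pi).
\]
\end{corollary}

\begin{corollary}\label{cor:cold}
Let $V\in C^1(\R^d)$ be $\sigma$-strongly convex, $\kappa=\sqrt{\sigma/2}$, $\gamma_t=3\kappa\coth(\kappa t)$ and $Q_0=x$. Then for all $t>0$ and $\alpha\ge1$,
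\[
\Ren_\alpha(\Law(Q_t)\|\pi)\le\frac{4\sigma}{\sinh^2(\kappa t)}\int\|x-y\|^2\,\pi(\dd y).
\]
\end{corollary}

For $x=x^*$ the integral is at most $d/\sigma$, which gives a bound asymptotic to $16d\,e^{-\sqrt{2\sigma}t}$.

\begin{proposition}[Optimality]\label{prop:opt}
Let $d=1$.
\begin{enumerate}
\item[(a)] Fix $\sigma>0$ and any constant friction $\gamma>0$. Suppose that $C',\lambda'$ are such that
\[
\KL(\Law(Q_t)\|\pi)\le C'e^{-\lambda't}\ln\|h\|_\infty
\]
for all $t\ge0$, all smooth $\sigma$-strongly convex $V$ and all initial laws $h\Pi$. Then $\lambda'\le\min\{2\gamma/3,\sqrt{2\sigma}\}$.
\item[(b)] For each $\alpha\ge0$ and $t>0$, the constant $2$ in \eqref{eq:point} cannot be lowered.
\end{enumerate}
\end{proposition}

For $\alpha\ge1$, the divergence $\alpha\Ren_\alpha$ lies between $\KL$ and $\ln\|h\|_\infty$. So part (a) excludes a larger exponent in \eqref{eq:main} for each single $\alpha\ge1$, even for the position alone.

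\subsection{Heuristics for R\'enyi bounds through controlled dynamics}\label{sec:heur}

This subsection is motivation only. Put $\eta=1-1/\alpha$. Up to the factor $\eta$, the R\'enyi divergence of $\Law(Q_T)$ from $\pi$ is the value of a control problem. A controller adds a force $u_t$ to \eqref{eq:UL}, pays $\int\E\|u_t\|^2/(4\gamma_t)\dd t$, and receives $\eta$ times the KL divergence of the resulting position from $\pi$.

For $\alpha>1$ the controller is an adversary, and we need a KL estimate that survives every control. We use an energy function in which the KL divergence has a time-dependent weight $\eta_t$. For the order one, the weight grows according to $\dot\eta=\lambda\eta$. We replace this by the logistic equation $\dot\eta=\lambda\eta(1-\eta)$. When $\lambda=2\gamma/3$, the other coefficients can be chosen so that the dissipation left over is exactly the square needed to absorb the control.

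For $0<\alpha<1$ we have $\eta<0$. The controller now cooperates, and we must exhibit one good control. The same computation suggests one: increase the friction and pull each particle along the optimal transport map.

\paragraph{Proof roadmap.} We derive balance laws along controlled paths, combine them into the energy inequality of Proposition \ref{prop:energy}, and compare the energy function with KL divergences at the two endpoints. Reverse hypercontractivity needs one more step, in which the law is steered to $\Pi$ in finite time.

\subsection{Related work}\label{sec:related}

\paragraph{Accelerated convergence in $L^2$ and in entropy.} Square-root rates for convex potentials were proved in $L^2$ by Cao, Lu and Wang \cite{CLW} and in entropy by Lu \cite{Lu}, who introduced the Wasserstein current used below. Extensions include mean-field dynamics \cite{Mon} and randomised Hamiltonian Monte Carlo \cite{MSWW}. Our Lemma \ref{lem:balance} is a smooth case of the comparison inequality for controlled paths of Li and Lu \cite{LL2}, whose ingredients also appear in \cite{Lu,BN}. We include its proof for completeness. At the order one, the exponent $2\gamma/3$ can be obtained by combining that inequality with the argument of \cite{ADR}. Our contribution concerns the other orders.

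\paragraph{Hypercontractivity and Harnack inequalities.} The closest result to Theorem \ref{thm:sc} is due to Li and Lu \cite{LL1}. For convex $V$ and a log-Sobolev constant $\sigma$, they prove hypercontractivity and R\'enyi decay for $\alpha>1$ at a rate $c\sqrt\sigma$, by applying a space-time log-Sobolev inequality to a controlled path. Their log-Sobolev hypothesis is weaker than strong convexity. Under strong convexity we identify the exact exponent for $\gamma\le3\sqrt{\sigma/2}$. We know of no earlier reverse hypercontractivity for \eqref{eq:UL} at an accelerated rate, and of no earlier R\'enyi form of \eqref{eq:BN2}. The shape of \eqref{eq:coupling} follows the overdamped reverse transport inequalities of Altschuler and Chewi \cite{AC}. The kinetic Harnack inequalities in \cite{GW,ACZ} compare two arbitrary starting points, with constants that depend on upper bounds for $\nabla^2V$.

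\paragraph{Stochastic control.} The control representation is Fleming's logarithmic transformation \cite{Fleming}. See \cite{Lehec} for its use in functional inequalities. Hamiltonian dynamics forced by an optimal transport map are studied in \cite{AG}.

\section{Assumptions and preliminaries}\label{sec:prelim}

\begin{assumption}\label{ass}
$V\in C^1(\R^d)$, $e^{-V}$ is integrable, and $V-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$. The friction is $\gamma_t=\frac32\lambda_t$, where $\lambda_t$ is a constant in $(0,\sqrt{2\sigma}]$, or $2/t$, or $2\kappa\coth(\kappa t)$ with $\kappa=\sqrt{\sigma/2}>0$.
\end{assumption}

In each case there is a constant $\sigma_0\in[0,\sigma]$ with
\begin{equation}\label{eq:riccati}
\dot\lambda_t+\tfrac12\lambda_t^2=\sigma_0,
\end{equation}
namely $\lambda^2/2$, $0$ and $\sigma$ respectively. For the two singular frictions, a solution started at time $0$ is understood in the integrated form
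\begin{equation}\label{eq:mild}
Q_t=Q_0+\int_0^tP_s\dd s,\qquad P_t=O_t-\int_0^te^{-\int_s^t\gamma}\nabla V(Q_s)\dd s,\qquad O_t=\int_0^te^{-\int_s^t\gamma}\sqrt{2\gamma_s}\dd W_s .
\end{equation}
Here $O_t\sim\Gau$ for every $t>0$. We call $V$ \emph{regular} if it is smooth and its derivatives of order at least two are bounded.

\begin{lemma}[Approximation]\label{lem:approx}
Under Assumption \ref{ass}, \eqref{eq:UL} has a non-explosive weak solution from every starting point, unique in law. After the starting time, its law is equivalent to Lebesgue measure. There are regular $V_n$, satisfying Assumption \ref{ass} with the same $\sigma$, such that $\int(1+\|q\|^2)|\pi_n-\pi|\dd q\to0$ and the transition probabilities from each point converge in total variation.
\end{lemma}

The lemmas of this section are proved in the Appendix.

\paragraph{Standard facts.}
\begin{enumerate}
\item[(F1)] $\ln\int e^F\dd\nu=\sup_\mu\{\int F\dd\mu-\KL(\mu\|\nu)\}$. For bounded $F$ the maximiser is $\mu\propto e^F\nu$.
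\item[(F2)] For $\alpha\in(0,\infty)\setminus\{1\}$ and $\eta=1-1/\alpha$, we have \cite{Birrell}
\[
\alpha\Ren_\alpha(\rho\|\pi)=\sup_{\psi\in C_b^\infty}\Big\{\frac1\eta\ln\int e^{\eta\psi}\dd\rho-\ln\int e^\psi\dd\pi\Big\}.
\]
The map $\alpha\mapsto\alpha\Ren_\alpha$ is non-decreasing on $(0,\infty)$ and tends to $\KL$ as $\alpha\uparrow1$ \cite{vEH}.
\item[(F3)] Talagrand's inequality gives $\frac\sigma2\W^2(\rho,\pi)\le\KL(\rho\|\pi)$. If $m=g\,\Gau$ has mean $v$ and covariance $\Sigma$, then Gaussian entropy maximisation and the Gaussian log-Sobolev inequality give \cite{Villani}
\[
\|v\|^2\le\|v\|^2+\Tr\Sigma-d-\ln\det\Sigma\le2\KL(m\|\Gau)\le\|\nabla\ln g\|_m^2 .
\]
\item[(F4)] For $\rho,\nu\in\mathcal P_2$ of finite entropy, the optimal plan is unique and is given by the gradient $r$ of a convex function. Its Alexandrov derivative is positive definite $\rho$-a.e., and $\int\ln\det\nabla r\dd\rho=\Ent(\rho)-\Ent(\nu)$. Among such measures, the plan depends weakly continuously on $\rho$ for the metric $\W$ \cite{McCann,Villani}.
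\end{enumerate}

\paragraph{Controlled paths.} For the rest of this section, $V$ is regular and $[\tau,T]$ is an interval on which $\gamma$ is finite. Let
\[
L=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad\nabla_p^*F=p\cdot F-\nabla_p\cdot F.
\]

\begin{definition}\label{def:path}
A \emph{controlled path} consists of probability measures $\mu_t=g_t\Pi$ and vector fields $u_t(q,p)$, $t\in[\tau,T]$, with
\begin{equation}\label{eq:FP}
\partial_tg_t+Lg_t=\nabla_p^*\big((u_t-\gamma_tw_t)g_t\big),\qquad w_t=\nabla_p\ln g_t.
\end{equation}
We require $\ln g_t$ and $u_t$ to lie in $C_b^\infty$, with bounds uniform in $t$. Together with their spatial derivatives, $g$ is continuous in time and $u$ is piecewise continuous. The cost of the path is
\[
\Cost=\int_\tau^T\frac{\|u_t\|_{\mu_t}^2}{4\gamma_t}\dd t.
\]
\end{definition}

Equation \eqref{eq:FP} is the Fokker--Planck equation of \eqref{eq:UL} with the added force $u_t$.

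\begin{lemma}[Control representation]\label{lem:value}
Let $G_T\in\B$ and $G_t(z)=\E[G_T(Z_T)\,|\,Z_t=z]$. Then $G_t\in\B$, and every controlled path satisfies
\begin{equation}\label{eq:value}
\int\ln G_\tau\dd\mu_\tau\ge\int\ln G_T\dd\mu_T-\Cost.
\end{equation}
From every probability density $g_\tau\in\B$ there is a controlled path with equality in \eqref{eq:value}, and also one with $u=0$.
\end{lemma}

Fix a probability measure $\nu$ with $\dd\nu/\dd\pi\in\B$, called the \emph{comparator}, and put $H_\nu=\KL(\nu\|\pi)$. Along a controlled path, let $\rho_t$ be the position marginal of $\mu_t$, let $r_t$ be the optimal map from $\rho_t$ to $\nu$, and put $\xi_t(q)=q-r_t(q)$. Define
\begin{gather*}
E_t=\KL(\mu_t\|\Pi),\qquad H_t=\KL(\rho_t\|\pi),\qquad K_t=E_t-H_t,\qquad J_t=\|w_t\|_{\mu_t}^2,\\
D_t=\tfrac12\W^2(\rho_t,\nu)=\tfrac12\|\xi_t\|_{\mu_t}^2,\qquad\Cur_t=\langle p,\xi_t\rangle_{\mu_t}.
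\end{gather*}
By the chain rule, $K_t$ is the mean KL divergence of the conditional velocity law from $\Gau$. By Gaussian integration by parts, $w_t$ and $p$ have the same conditional mean given $q$. Together with (F3), this yields
\begin{equation}\label{eq:basic}
\Cur_t=\langle w_t,\xi_t\rangle_{\mu_t},\qquad|\Cur_t|\le2\sqrt{K_tD_t},\qquad2K_t\le J_t.
\end{equation}

\begin{lemma}[Balance laws; cf.\ \cite{LL2}]\label{lem:balance}
Along a controlled path, $\Cur$ is continuous and of bounded variation, $\dot D=\Cur$, and
\begin{align}
\dot E&=-\gamma J+\langle u,w\rangle_\mu,\label{eq:E}\\
\dot\Cur&\le\tfrac32J-(E-H_\nu)-\sigma D-\gamma\Cur+\langle u,\xi\rangle_\mu.\label{eq:C}
\end{align}
The inequality holds between measures in time.
\end{lemma}

The controls that we want for orders below one involve $\xi_t$, which depends on the path and need not be smooth. The following lemma realises them up to a small error.

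\begin{lemma}[Transport feedback]\label{lem:feedback}
Let $\tilde\gamma>0$ and $k$ be smooth functions on $[\tau,T]$, and let $\delta>0$. From every probability density $g_\tau\in\B$ there is a controlled path with
\[
u_t=-(\tilde\gamma_t-\gamma_t)w_t-k_t\xi_t+e_t,\qquad\sup_t\|e_t\|_{\mu_t}\le\delta.
\]
\end{lemma}

\section{Controlled paths for log-concave sampling}\label{sec:c}

\subsection{The energy function}

Let $V$ be regular. Let $\eta_t$ solve $\dot\eta=\lambda\eta(1-\eta)$ on $[\tau,T]$, with values either in $(0,1)$ or in $(-\infty,0)$. Equivalently, $\eta_t/(1-\eta_t)$ is proportional to $\exp\int^t\lambda$. Define
\begin{equation}\label{eq:Phi}
\Phi=\eta(E-H_\nu)+b\,\Cur+cD,\qquad b=\lambda\eta(1-\eta),\qquad c=\eta(1-\eta)\big(\lambda^2(1-\eta)-\sigma_0\big).
\end{equation}

\begin{proposition}[Energy inequality]\label{prop:energy}
Put $z_t=\eta_tw_t+b_t\xi_t$. If $\eta\in(0,1)$, every controlled path satisfies
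\begin{equation}\label{eq:energy}
\Phi_T-\Phi_\tau\le\Cost-\int_\tau^T\frac{\|u_t-2\gamma_tz_t\|_{\mu_t}^2}{4\gamma_t}\dd t.
\end{equation}
If $\eta<0$, the opposite inequality holds.
\end{proposition}

\begin{proof}
Write $m=\eta(1-\eta)$, so that $\dot\eta=b=\lambda m$ and $\dot m=(1-2\eta)b$. By \eqref{eq:riccati} and $\gamma=\frac32\lambda$,
\begin{align*}
\dot b+c&=m\big[\sigma_0-\tfrac12\lambda^2+\lambda^2(1-2\eta)+\lambda^2(1-\eta)-\sigma_0\big]=\gamma(1-2\eta)b,\\
\dot c&=b\big[(1-2\eta)(\lambda^2(1-\eta)-\sigma_0)+(2\sigma_0-\lambda^2)(1-\eta)-\lambda^2m\big]=\sigma_0b-2\gamma b^2.
\end{align*}
Suppose that $\eta\in(0,1)$, so that $b>0$. We use Lemma \ref{lem:balance} with $\sigma$ lowered to $\sigma_0$. The terms in $E-H_\nu$ cancel because $\dot\eta=b$, and we obtain
\begin{align*}
\dot\Phi&\le\langle u,z\rangle_\mu+(\tfrac32b-\gamma\eta)J+(\dot b+c-\gamma b)\Cur+(\dot c-\sigma_0b)D\\
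&=\langle u,z\rangle_\mu-\gamma\big(\eta^2J+2\eta b\,\Cur+2b^2D\big)\\
&=\langle u,z\rangle_\mu-\gamma\|z\|_\mu^2=\frac{\|u\|_\mu^2-\|u-2\gamma z\|_\mu^2}{4\gamma}.
\end{align*}
The last line uses the identity in \eqref{eq:basic}. The only inequality in this computation is \eqref{eq:C} multiplied by $b$. If $\eta<0$, then $b<0$ and its direction is reversed.
\end{proof}

We need two endpoint estimates. With $\theta=\lambda(1-\eta)$, \eqref{eq:basic} gives $K+\theta\Cur+\theta^2D\ge0$. Hence, for either sign of $\eta$,
\begin{equation}\label{eq:terminal}
\Phi/\eta\ge H-H_\nu-(1-\eta)\sigma_0D.
\end{equation}
For $\eta\in(0,1)$ we also have $b\,\Cur\le(1-\eta)K+b^2D/(1-\eta)$, and so
\begin{equation}\label{eq:initial}
\Phi-K\le\eta(H-H_\nu)+\lambda^2\eta(1-\eta)D.
\end{equation}

\subsection{A transport bound for exponential moments}

Now let $\gamma_t=3/t$, so that $\sigma_0=0$. Fix $0\le\tau<T$ and $\alpha\in(0,\infty)\setminus\{1\}$, and define $\beta,\beta_*$ as in Theorem \ref{thm:c} with $t=T$. The function
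\[
\eta_t=1-\frac1{1+(\alpha-1)t^2/T^2}
\]
solves the logistic equation, with $\eta_T=1-1/\alpha$ and $\eta_\tau=1-1/\beta$. Put $\omega=\eta_\tau/\eta_T=\alpha\tau^2/(\beta T^2)\in[0,1)$. For $\psi\in C_b^\infty(\R^d)$, set
\[
\bar G(q)=\E\big[e^{\eta_T\psi(Q_T)}\,\big|\,Q_\tau=q\big],\qquad\Psi=\ln\int e^\psi\dd\pi,
\]
where $P_\tau\sim\Gau$ if $\tau>0$.

\begin{proposition}\label{prop:transport}
Let $V$ satisfy Assumption \ref{ass}. For all $\rho,\nu\in\mathcal P_2$,
\begin{equation}\label{eq:transport}
\frac1{\eta_T}\int\ln\bar G\dd\rho\le\Psi+(1-\omega)\KL(\nu\|\pi)+\omega\KL(\rho\|\pi)+\frac{2\alpha}{\beta\beta_*T^2}\W^2(\rho,\nu).
\end{equation}
The term $\omega\KL(\rho\|\pi)$ is omitted if $\tau=0$.
\end{proposition}

\begin{proof}
Assume first that $V$ is regular, that $\tau>0$, and that $\rho$ and $\nu$ have $\pi$-densities in $\B$. Take $G_T=e^{\eta_T\psi}$ in Lemma \ref{lem:value}. Then $\bar G$ is the Gaussian average of $G_\tau$ over $p$.

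\emph{Orders above one.} Start from $g_\tau=(\dd\rho/\dd\pi)\,G_\tau/\bar G$, so that $\rho_\tau=\rho$ and $K_\tau=\int\ln(G_\tau/\bar G)\dd\mu_\tau$. Choose the path with equality in \eqref{eq:value}. By (F1), \eqref{eq:terminal} and \eqref{eq:energy},
\begin{equation}\label{eq:chain}
\begin{aligned}
\int\ln\bar G\dd\rho&=\eta_T\int\psi\dd\rho_T-\Cost-K_\tau\\
&\le\eta_T(\Psi+H_T)-\Cost-K_\tau\le\eta_T(\Psi+H_\nu)+\Phi_\tau-K_\tau.
\end{aligned}
\end{equation}
By \eqref{eq:initial},
\[
\Phi_\tau-K_\tau\le\eta_\tau\Big(H_\tau-H_\nu+\frac2{\beta\tau^2}\W^2(\rho,\nu)\Big).
\]
Dividing by $\eta_T>0$ gives \eqref{eq:transport}.

\emph{Orders below one.} Start from $\mu_\tau=\rho\otimes\Gau$. Then $K_\tau=\Cur_\tau=0$, and
\[
\Phi_\tau=\eta_\tau\Big(H_\tau-H_\nu+\frac2{\beta^2\tau^2}\W^2(\rho,\nu)\Big).
\]
Apply Lemma \ref{lem:feedback} with $\tilde\gamma=(1-2\eta)\gamma>0$ and $k=-2\gamma b$. This gives a path with $u=2\gamma z+e$. By Proposition \ref{prop:energy}, $\Phi_T-\Cost\ge\Phi_\tau-\delta'$, where $\delta'=\delta^2\int_\tau^T(4\gamma_t)^{-1}\dd t$. Since $\eta_T<0$, Jensen's inequality, \eqref{eq:value}, (F1) and \eqref{eq:terminal} give
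\[
\int\ln\bar G\dd\rho\ge\int\ln G_\tau\dd\mu_\tau\ge\eta_T(\Psi+H_T)-\Cost\ge\eta_T(\Psi+H_\nu)+\Phi_\tau-\delta'.
\]
Let $\delta\to0$ and divide by $\eta_T$.

\emph{Removing the restrictions.} All versions of $\ln\bar G$ below are bounded by $|\eta_T|\sup|\psi|$.

For regular $V$, consider the solution started from $(q,O_\tau)$ at time $\tau$. By Gronwall's lemma it converges to the solution of \eqref{eq:mild} as $\tau\downarrow0$, and the latter depends continuously on $q$. So \eqref{eq:transport} holds for $\tau=0$, with a continuous $\bar G$. In that case it extends to all $\rho\in\mathcal P_2$ by density in $\W$.

For general $V$, apply the result to the potentials $V_n$ of Lemma \ref{lem:approx}. Use $\nu_n\propto(\dd\nu/\dd\pi)\pi_n$. Define $\rho_n$ in the same way if $\tau>0$, and take $\rho_n=\rho$ if $\tau=0$. Every term converges.

Finally, by truncation and smoothing, any measure in $\mathcal P_2$ with finite KL divergence from $\pi$ is a limit of measures with $\pi$-density in $\B$, with convergence in total variation and of the KL divergence and the second moment. This gives the remaining cases.
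\end{proof}

\subsection{Overall convergence result}

\begin{proof}[Proof of Theorem \ref{thm:c}]
We prove (b) with $t=T$. Let $\phi\ge0$ be bounded with $\E\phi(Q_\tau)=1$, and reweight the law of $(Q_\tau,Y)$ by $\phi(Q_\tau)$. Call the new marginals $\rho$ and $\nu$, and put $I=\KL(\rho\|\Law(Q_\tau))$. Then $\KL(\nu\|\pi)\le I$ by data processing, and $\W^2(\rho,\nu)\le\E[\phi(Q_\tau)\|Q_\tau-Y\|^2]$. If $\tau>0$, then $\KL(\rho\|\pi)=I+\int\ln f\dd\rho$. Insert these in \eqref{eq:transport} and use $1/\eta_T-1=1/(\alpha-1)$:
\begin{equation}\label{eq:tilted}
\frac1{\eta_T}\Big(\int\ln\bar G\dd\rho-I\Big)\le\Psi+\frac1{\alpha-1}\Big(\alpha(\alpha-1)\E[\phi(Q_\tau)\Lambda]-I\Big).
\end{equation}

If $\alpha>1$, choose $\phi\propto\bar G$. By (F1), the left bracket equals $\ln\E\bar G(Q_\tau)$ and the right bracket is at most $\ln\E e^{\alpha(\alpha-1)\Lambda}$.

If $\alpha<1$, both prefactors are negative. The left bracket is at most $\ln\E\bar G(Q_\tau)$ for every $\phi$. Choose $\phi\propto e^{F_n}$ with $F_n=\min\{\alpha(\alpha-1)\Lambda,n\}$. Then the right bracket is at least $\ln\E e^{F_n}$, and we let $n\to\infty$.

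In both cases
\[
\frac1{\eta_T}\ln\E e^{\eta_T\psi(Q_T)}-\Psi\le\frac1{\alpha-1}\ln\E e^{\alpha(\alpha-1)\Lambda},
\]
and (F2) gives \eqref{eq:coupling}.

For $\tau=0$ and $Q_0=x$, the variable $\Lambda$ is constant. This proves (a) for $\alpha\notin\{0,1\}$. The order one follows by letting $\alpha\uparrow1$. The order zero follows by letting $\alpha\downarrow0$ in $\Ren_\alpha(\Law(Q_t)\|\pi)=\Ren_{1-\alpha}(\pi\|\Law(Q_t))$.
\end{proof}

\begin{remark}
The range $\alpha\ge0$ in \eqref{eq:point} cannot be enlarged. For $V(q)=\sqrt{1+q^2}$ the force is bounded, so $Q_t$ has sub-Gaussian tails, whereas $\pi$ has exponential tails. By H\"older's inequality, $\Ren_{1-\alpha}(\pi\|\Law(Q_t))=\infty$ for every $\alpha<0$.
\end{remark}

\section{Controlled paths for strongly log-concave sampling}\label{sec:sc}

In Sections \ref{sec:above} and \ref{sec:below}, $V$ is regular, $\lambda$ is constant, $\sigma_0=\lambda^2/2\le\sigma$, and the comparator is $\nu=\pi$. Norms of functions refer to $\Pi$. Let $S_tG(z)=\E[G(Z_t)\,|\,Z_0=z]$. Densities relative to $\Pi$ evolve under the adjoint $S_t^*$. The flip $p\mapsto-p$ preserves $\Pi$ and changes the sign of $L$, so it conjugates $S_t^*$ to $S_t$. The two semigroups therefore satisfy the same norm inequalities.

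\subsection{Orders above one}\label{sec:above}

\begin{lemma}\label{lem:cube}
For $\eta\in(0,1)$, we have $\eta^3E\le\Phi\le\big(1-(1-\eta)^3\big)E$.
\end{lemma}

\begin{proof}
Here $\Phi=\eta E+\eta(1-\eta)X$ with $X=\lambda\Cur+(1-2\eta)\sigma_0D$. Put $x=\sqrt{\sigma_0D}$ and $y=\sqrt K$. Then $x^2+y^2\le E$ by (F3), and $\lambda|\Cur|\le2\sqrt2\,xy$ by \eqref{eq:basic}. Since $(1+\eta)(2-\eta)\ge2$,
\[
2\sqrt2\,xy\le(2-\eta)x^2+(1+\eta)y^2\qquad\text{and}\qquad2\sqrt2\,xy\le(1+\eta)x^2+(2-\eta)y^2.
\]
The first inequality gives $X\ge-(1+\eta)E$ and the second gives $X\le(2-\eta)E$. Substituting these proves the lemma.
\end{proof}

\begin{proposition}\label{prop:above}
Inequality \eqref{eq:two} holds for $f,g\in\B$. Moreover, if $h\in\B$, $\alpha>1$ and $\varepsilon=\min\{1,21e^{-\lambda t}\}$, then
\begin{equation}\label{eq:hyper}
\|S_t^*h\|_\alpha\le\|h\|_{1+\varepsilon(\alpha-1)}.
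\end{equation}
\end{proposition}

\begin{proof}
Work on $[0,T]$ with $T=t$, and choose $\eta_T=a_1^{-1/3}$. The condition in \eqref{eq:two} gives
\[
\frac{\eta_0}{1-\eta_0}=\frac{e^{-\lambda T}}{a_1^{1/3}-1}\le a_0^{1/3}-1,\qquad\text{that is,}\qquad(1-\eta_0)^3\ge\frac1{a_0}.
\]
By Proposition \ref{prop:energy} and Lemma \ref{lem:cube}, every controlled path satisfies
\[
E_0+\Cost\ge\frac{E_0}{a_0}+\frac{E_T}{a_1}.
\]
Take $G_T=g$, $\mu_0\propto fG_0\Pi$, and the path with equality in \eqref{eq:value}. Using (F1) at both ends,
\[
\ln\int fS_Tg\dd\Pi=\int\ln f\dd\mu_0+\int\ln g\dd\mu_T-E_0-\Cost\le\ln\|f\|_{a_0}+\ln\|g\|_{a_1}.
\]
This proves \eqref{eq:two}.

If $\varepsilon=1$, then \eqref{eq:hyper} is Jensen's inequality. Otherwise, by duality, we must prove $\int fS_tg\dd\Pi\le\|f\|_{a_0}\|g\|_{a_1}$ whenever $(a_0-1)(a_1-1)=\varepsilon=21e^{-\lambda t}<1$. The set of points $(1/a_0,1/a_1)$ for which this inequality holds is symmetric and contains $(1,0)$. It is convex by H\"older's inequality. By symmetry we may assume that $a_0\le2$.

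If $a_1\le27/8$, concavity of the cube root gives $a_0^{1/3}-1\ge\frac14(a_0-1)$ and $a_1^{1/3}-1\ge\frac4{19}(a_1-1)$. The product is at least $\varepsilon/19\ge e^{-\lambda t}$, so \eqref{eq:two} applies.

If $a_1>27/8$, write
\[
\Big(\frac1{a_0},\frac1{a_1}\Big)=\theta\Big(1-y,\frac8{27}\Big)+(1-\theta)(1,0),\qquad\theta=\frac{27}{8a_1},\qquad y=\frac8{27}\,\frac{a_1(a_0-1)}{a_0}.
\]
The condition $\varepsilon<1$ means $a_0a_1<a_0+a_1$. Hence $y<8/27$ and $y\ge8\varepsilon/27\ge6e^{-\lambda t}$. Consequently $\big((1-y)^{-1/3}-1\big)\big(\frac32-1\big)\ge y/6\ge e^{-\lambda t}$. So \eqref{eq:two} applies at the point $(1-y,8/27)$, and convexity concludes the proof.
\end{proof}

Take logarithms in \eqref{eq:hyper}, divide by $\alpha-1$ and let $\alpha\downarrow1$. For a path with $u=0$ this gives
\begin{equation}\label{eq:KLdecay}
E_t\le21e^{-\lambda t}E_0.
\end{equation}

\begin{remark}
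As $a_0,a_1\to1$, the condition in \eqref{eq:two} becomes $(a_0-1)(a_1-1)\ge(9+o(1))e^{-\lambda t}$. At $\gamma=3\sqrt{\sigma/2}$, even the factor $9$ is exact. Indeed, expanding \eqref{eq:two} around constants shows that $(a_0-1)(a_1-1)$ must dominate the squared correlation of any function of $Z_0$ with any function of $Z_t$. For $V=q^2/2$ and linear functions, the largest correlation is the norm of the matrix exponential of the drift. The slow eigenvalue $-1/\sqrt2$ has right and left eigenvectors $(1,\mp1/\sqrt2)$, so its spectral projection has norm $3$.
\end{remark}

\subsection{Orders below one}\label{sec:below}

Replacing $Z_t$ by $(\lambda Q_{t/\lambda},P_{t/\lambda})$, we may assume that $\lambda=1$, $\gamma=3/2$ and $\sigma\ge1/2$. In particular $D\le2H$. For $\eta<0$, Talagrand's inequality no longer absorbs the last term of \eqref{eq:terminal} in general. We therefore use a stronger feedback, which brings both position and velocity to equilibrium in unit time.

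\begin{lemma}[Steering to equilibrium]\label{lem:steer}
There is a universal $C_0\ge1$ such that, for $G\in\B$ and every probability measure $\mu$ with $\Pi$-density in $\B$,
\[
\int\ln S_1G\dd\mu\ge\int\ln G\dd\Pi-C_0\KL(\mu\|\Pi).
\]
\end{lemma}

\begin{proof}
Fix $T<1$ and write $s=1-t$. Apply Lemma \ref{lem:feedback} on $[0,T]$ from $\mu$, with $\tilde\gamma=4/s$ and $k=24/s^2$. By Lemma \ref{lem:balance} and \eqref{eq:basic},
\[
\dot E=-\frac4sJ-\frac{24}{s^2}\Cur+\langle e,w\rangle_{\mu_t},\qquad
\dot\Cur\le\frac32J-E-\frac4s\Cur-\frac{48}{s^2}D+\langle e,\xi\rangle_{\mu_t}.
\]
Define
\[
\Theta=\frac Es+\frac{2\Cur}{s^2}+\frac{28D}{s^3},\qquad N=\Big(\frac J{s^2}+\frac{12D}{s^4}\Big)^{1/2}.
\]
In the resulting bound for $\dot\Theta$, the coefficient of $\Cur/s^3$ is $-24+4-8+28=0$. Those of $E/s^2$, $J/s^2$ and $D/s^4$ are $1-2$, $-4+3$ and $-96+84$. By the Cauchy--Schwarz inequality,
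\[
\dot\Theta\le-N^2+2\delta N\le-\tfrac12N^2+2\delta^2,\qquad\|u\|_{\mu_t}\le11N+\delta.
\]
From \eqref{eq:basic} we have $2|\Cur|/s\le K/2+8D/s^2$, so $\Theta\ge E/(2s)$. Also $\Theta_0\le E_0+2K_0+30D_0\le61E_0$. Integrating over $[0,T]$ gives
\[
\frac{E_T}{2(1-T)}+\frac12\int_0^TN^2\dd t\le61E_0+2\delta^2.
\]
In particular $\Cost\le C_0(E_0+\delta^2)$ with a universal $C_0$. Now \eqref{eq:value} gives
\[
\int\ln S_1G\dd\mu\ge\int\ln S_{1-T}G\dd\mu_T-C_0(E_0+\delta^2).
\]
Let $T\uparrow1$ and $\delta\downarrow0$. Then $\mu_T\to\Pi$ in total variation by Pinsker's inequality, and $\ln S_{1-T}G\to\ln G$ pointwise and boundedly.
\end{proof}

\begin{proposition}\label{prop:below}
There is a universal $C$ such that, for $G\in\B$, $\alpha<1$ and $\varepsilon=\min\{1,Ce^{-t}\}$,
\begin{equation}\label{eq:reverse}
\|S_tG\|_\alpha\ge\|G\|_{1+\varepsilon(\alpha-1)}.
\end{equation}
\end{proposition}

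\begin{proof}
For $x,y>0$, write $x\to_ty$ if $\|S_tG\|_{1-y}\ge\|G\|_{1-x}$ for all $G\in\B$. This relation survives increasing $x$ or decreasing $y$, and $x\to_tx$ holds by Jensen's inequality. Relations can be composed, and their times add. The reverse H\"older inequality and its equality case give
\[
\|F\|_{1-y}=\min\Big\{\int fF\dd\Pi:\ f\in\B,\ \|f\|_{1-1/y}=1\Big\},\qquad F\in\B.
\]
Since $S_t$ and $S_t^*$ are conjugate, it follows that $x\to_ty$ if and only if $1/y\to_t1/x$.

By (F1), for $\ell>0$ and $F\in\B$,
\begin{equation}\label{eq:negative}
\ln\|F\|_{-\ell}=\min_\mu\Big\{\int\ln F\dd\mu+\frac1\ell\KL(\mu\|\Pi)\Big\},
\end{equation}
and the minimiser has its density in $\B$. Let $\mu_t$ be the path with $u=0$ from any $\mu_0$ with density in $\B$. By \eqref{eq:value}, \eqref{eq:negative} and \eqref{eq:KLdecay},
\[
\int\ln S_tG\dd\mu_0\ge\int\ln G\dd\mu_t\ge\ln\|G\|_{-\ell}-\frac{21e^{-t}}\ell E_0.
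\]
A second use of \eqref{eq:negative} gives $1+\ell\to_t1+\ell e^t/21$. Hence $x\to_txe^t/42$ for $x\ge2$.

For $t\ge1$, Lemma \ref{lem:steer} and \eqref{eq:KLdecay} give
\[
\int\ln S_tG\dd\mu_0\ge\int\ln S_1G\dd\mu_{t-1}\ge\int\ln G\dd\Pi-C_1e^{-t}E_0,\qquad C_1=21eC_0.
\]
By \eqref{eq:negative}, this implies $1\to_te^t/C_1$. The same relation holds for $t<1$, because then $e^t/C_1\le1$.

With $C_2=2C_1$, we have shown that $x\to_txe^t/C_2$ for all $x\ge1$. By duality, $C_2e^{-t}y\to_ty$ for all $y\le1$. Finally, suppose that $x<1<y$ and $y/x\le e^t/C_2^2$. Split $t=t_1+t_2$ with $e^{t_1}=C_2/x$. Then $e^{t_2}\ge C_2y$, so $x\to_{t_1}1\to_{t_2}y$.

Thus $x\to_ty$ whenever $y/x\le\max\{1,e^t/C_2^2\}$. Take $C=C_2^2$, $y=1-\alpha$ and $x=\varepsilon y$.
\end{proof}

\subsection{Overall convergence result}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Undo the scaling in Proposition \ref{prop:below}. For functions in $\B$, Lemma \ref{lem:approx} and dominated convergence carry \eqref{eq:two}, \eqref{eq:hyper} and \eqref{eq:reverse} from regular potentials to $V$. The same holds for the invariance of $\Pi$ and the conjugacy of $S_t$ and $S_t^*$.

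Approximation in $L^1(\Pi)$ with uniform bounds extends the inequalities to measurable functions bounded away from $0$ and $\infty$. Monotone convergence then gives (a), and extends \eqref{eq:hyper} and \eqref{eq:reverse} to all nonnegative integrable functions.

If $\Law(Z_0)=h\Pi$, then $\Law(Z_t)=(S_t^*h)\Pi$. Taking logarithms and dividing by $\alpha-1$ gives \eqref{eq:main} for $\alpha\ne1$. For $\alpha=1$ and bounded $h$, let $\alpha\downarrow1$. For general $h$, truncate, normalise, and use the lower semicontinuity of $\KL$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rev}]
Apply \eqref{eq:main} at the order $1-\alpha$. The order on the right is $\beta=1-\varepsilon_t\alpha\in[\frac12,1)$, and $\Ren_\beta\le\KL/\beta\le2\KL$ by (F2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cold}]
Here $\sigma_0=\sigma$ and $\nu=\pi$. Let $\alpha\ge4/3$ and $T=t$, and choose
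\[
\eta_T=\sqrt{1-1/\alpha}\ge\frac12,\qquad\frac{\eta_s}{1-\eta_s}=\frac{\eta_T}{1-\eta_T}\,\frac{\sinh^2(\kappa s)}{\sinh^2(\kappa T)}.
\]
By \eqref{eq:terminal} and Talagrand's inequality, $\Phi_T\ge\eta_T^2H_T$. Repeat \eqref{eq:chain} with $G_T=e^{\eta_T^2\psi}$ and use \eqref{eq:initial}:
\[
\int\ln\bar G\dd\rho\le\eta_T^2\Psi+\eta_\tau\KL(\rho\|\pi)+\tfrac12\lambda_\tau^2\eta_\tau(1-\eta_\tau)\W^2(\rho,\pi).
\]
As $\tau\downarrow0$, we have $\eta_\tau\to0$, and the coefficient of $\W^2$ tends to $\sigma\eta_T/\big((1-\eta_T)\sinh^2(\kappa T)\big)$. Pass to $\rho=\delta_x$ and to general $V$ as in Proposition \ref{prop:transport}. Then (F2) gives
\[
\alpha\Ren_\alpha(\Law(Q_T)\|\pi)\le\frac{\sigma\,\W^2(\delta_x,\pi)}{\eta_T(1-\eta_T)\sinh^2(\kappa T)},\qquad\frac1{\eta_T(1-\eta_T)}=\alpha\Big(1+\frac1{\eta_T}\Big)\le3\alpha.
\]
For $1\le\alpha<4/3$, use the bound at $4/3$ and the monotonicity in (F2).
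\end{proof}

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:opt}}

\emph{Part (a).} Let $U$ be smooth with $\sigma\le U''\le\sup U''<\infty$ and $\min U=U(0)=0$. Let $x_t$ solve $\ddot x+\gamma\dot x+U'(x)=0$ from $(x_0,0)$. Take $V(q)=n^2U(q/n)$, and start from $\Pi$ conditioned on the unit ball around $(nx_0,0)$. Then $\ln\|h\|_\infty=n^2U(x_0)+O(n)$. By Gronwall's lemma, $Q_t/n\to x_t$ in probability. Apply the bound $\KL(\rho\|\pi)\ge\rho(B)\ln(1/\pi(B))-\ln2$ to $B=\{|q/n-x_t|\le\epsilon\}$. Letting $n\to\infty$ and then $\epsilon\to0$, we find
\begin{equation}\label{eq:ode}
U(x_t)\le C'e^{-\lambda't}U(x_0).
\end{equation}
If $\gamma>3\sqrt{\sigma/2}$, the choice $U=\sigma x^2/2$ gives $\lambda'\le\gamma-\sqrt{\gamma^2-4\sigma}<\sqrt{2\sigma}$.

It remains to exclude $\lambda'>\lambda=2\gamma/3$. As in \cite{ADR}, we use a potential that is nearly homogeneous of degree one at its minimum. Let $0<x_0\le1$ and
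\[
U(x)=\sqrt{x^2+\delta^2}-\delta+\tfrac\sigma2x^2,\qquad\mathcal G=U(x)+\tfrac12\dot x^2+\lambda x\dot x+\tfrac{\lambda^2}4x^2.
\]
Then
\[
\dot{\mathcal G}+\lambda\mathcal G=\lambda(U-xU')+\tfrac{\lambda^3}4x^2\ge-\lambda\big(\delta+\tfrac\sigma2x^2\big).
\]
The mechanical energy does not increase, so $x,\dot x,\ddot x$ are bounded uniformly in $t$ and $\delta$. Along a subsequence $\delta\to0$, the trajectories converge locally in $C^1$. By \eqref{eq:ode}, the limit satisfies $|x_t|\le C''x_0e^{-\lambda't}$ with $C''=C'(1+\sigma/2)$. Landau's inequality $\|\dot x\|_\infty^2\le4\|x\|_\infty\|\ddot x\|_\infty$ on $[t,\infty)$ then gives $\dot x_t^2=O(e^{-\lambda't})$. Hence $e^{\lambda t}\mathcal G_t\to0$ for the limit. On the other hand, integrating the differential inequality and passing to the limit gives
\[
e^{\lambda t}\mathcal G_t\ge x_0-\frac{\lambda\sigma(C''x_0)^2}{2(2\lambda'-\lambda)}.
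\]
The right side is positive for small $x_0$, which is a contradiction.

\medskip
\emph{Part (b).} For $\gamma_s=3/s$ and $r\le s$, we have $\E O_rO_s=(r/s)^3$. So the solution $\tilde Q$ with a constant force $-a$, started at $x$, is Gaussian with
\[
\E\tilde Q_s=x-\frac{as^2}8,\qquad\operatorname{Cov}(\tilde Q_s,\tilde Q_t)=\frac{3s^2}8-\frac{s^4}{8t^2}\quad(s\le t).
\]

For $\alpha=0$, take $V=kq^2/2$, $x=0$ and $k\downarrow0$. Then $Q_t$ is a centred Gaussian whose variance tends to $t^2/4$. Thus $\KL(\pi\|\Law(Q_t))\sim2/(kt^2)$, which is the right side of \eqref{eq:point}.

For $\alpha>0$, let $x\to\infty$ and put $a=4\alpha x/t^2$. Take $V(q)=a|q|$ for $|q|\ge1$ and $V(q)=a(1+q^2)/2$ otherwise. Then $\int|x-y|^2\pi(\dd y)=x^2+O(1)$, and $Q=\tilde Q$ on the event $\Omega=\{\min_{[0,t]}\tilde Q>1\}$. Put $\psi=(1-1/x)V$, $a'=(1-1/x)a$ and $\eta=1-1/\alpha$. Then $\ln\int e^\psi\dd\pi=O(x)$. The lower bound in (F2) extends to this unbounded $\psi$ by truncation, so
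\[
\alpha\Ren_\alpha(\Law(Q_t)\|\pi)\ge\frac1\eta\ln\E e^{\eta\psi(Q_t)}-O(x).
\]
For $\alpha=1$ the first term is read as $\E\psi(Q_t)$, by (F1). With the same convention,
\[
\frac1\eta\ln\E e^{\eta a'\tilde Q_t}=a'\Big(x-\frac{at^2}8\Big)+\frac{\eta a'^2t^2}8=\frac{2\alpha x^2}{t^2}+O(x).
\]
It remains to show that replacing $a'\tilde Q_t$ by $\psi(Q_t)$ lowers this quantity by at most $o(x^2)$.

Let $\alpha\ge1$. Tilting by $e^{\eta a'\tilde Q_t}$ preserves the covariance of $\tilde Q$ and changes the mean of $\tilde Q_s$ to
\[
x\Big(1+\big(\alpha-\tfrac32\big)y-\tfrac{\alpha-1}2y^2\Big)+O(1),\qquad y=s^2/t^2.
\]
The bracket is concave in $y$, with endpoint values $1$ and $\alpha/2$. So the tilted probability of $\Omega$ tends to one, and restricting the expectation to $\Omega$ proves the claim.

Let $\alpha<1$. Since $\eta<0$ and $\psi\ge0$,
\[
\E e^{\eta\psi(Q_t)}\le\E e^{\eta a'\tilde Q_t}+\mathbb P(\Omega^c).
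\]
The first term is $\exp(-2(1-\alpha)x^2/t^2+O(x))$. On $[0,t]$ the mean of $\tilde Q$ is at least $(1-\alpha/2)x$ and its variance is at most $t^2/4$. Gaussian concentration for the supremum therefore bounds the second term by $\exp(-2(1-\alpha/2)^2x^2/t^2+O(x))$. As $(1-\alpha/2)^2\ge1-\alpha$, the claim follows. \qed

\subsection{Proofs of Lemmas \ref{lem:approx} and \ref{lem:value}}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The friction is bounded below on bounded time intervals, and $\nabla V$ is locally bounded. Girsanov's theorem, applied to the solution $Q^0$ with $V=0$, gives existence and uniqueness in law up to an explosion time. This time is almost surely later than the starting time. The function $V(q)+\frac12\|p\|^2$ tends to infinity at infinity, and its drift is at most $\gamma_td$. So no explosion occurs on an interval where $\gamma$ is bounded, and hence none occurs at all. The law of the solution is therefore obtained from that of the free solution by the positive density
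\[
\mathcal E^V=\exp\Big(-\int\frac{\nabla V(Q_t^0)}{\sqrt{2\gamma_t}}\cdot\dd W_t-\int\frac{\|\nabla V(Q_t^0)\|^2}{4\gamma_t}\dd t\Big).
\]
The free solution is a nondegenerate Gaussian, which gives the equivalence with Lebesgue measure.

To construct $V_n$, take the Moreau envelope of $V-\frac\sigma2\|\cdot\|^2$ with parameter $1/n$, mollify it at scale $1/n$, and add $\frac\sigma2\|\cdot\|^2$. Then $V_n$ is regular and $V_n\to V$ locally uniformly. By convexity, also $\nabla V_n\to\nabla V$ locally uniformly. Choose a sphere of radius $R$ on which $V\ge V(0)+2$. For large $n$, convexity gives $V_n(q)\ge V_n(0)+\|q\|/R$ outside this sphere, so the convergence of $\pi_n$ follows by domination. Finally, $\mathcal E^{V_n}\to\mathcal E^V$ in probability, and all these densities have mean one. Scheff\'e's lemma gives convergence in total variation.
\end{proof}

The next proof and that of Lemma \ref{lem:feedback} use the following observation. Let $V$ be regular. Consider \eqref{eq:UL} with a smooth friction $\tilde\gamma$ and an added force $F_t$ that is smooth, compactly supported in $(q,p)$, and piecewise smooth in time. Its density relative to $\Pi$ solves
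\begin{equation}\label{eq:FK}
\partial_tg=-Lg+\tilde\gamma(\Delta_pg-p\cdot\nabla_pg)-F\cdot\nabla_pg+(\nabla_p^*F)g.
\end{equation}
In the Feynman--Kac formula for \eqref{eq:FK}, the noise is additive and the drift has bounded derivatives of all positive orders. So the spatial derivatives of the stochastic flow are bounded. The zeroth-order coefficient lies in $C_b^\infty$. Hence an initial value in $\B$ stays in $\B$, with bounds uniform on $[\tau,T]$. The same argument applies to the backward equation.

\begin{proof}[Proof of Lemma \ref{lem:value}]
The observation shows that $G_t\in\B$ and that $u=0$ gives a controlled path. From $\partial_tG+LG=\gamma\nabla_p^*\nabla_pG$ and \eqref{eq:FP},
\[
\frac{\dd}{\dd t}\int\ln G_t\dd\mu_t=\langle u,\nabla_p\ln G\rangle_\mu-\gamma\|\nabla_p\ln G\|_\mu^2\le\frac{\|u\|_\mu^2}{4\gamma},
\]
with equality if $u=2\gamma\nabla_p\ln G$. To realise this control, let $f_t$ solve \eqref{eq:FK} with $F=0$, $\tilde\gamma=\gamma$ and $f_\tau=g_\tau/G_\tau$. Then $g_t=f_tG_t$ satisfies
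\[
\partial_tg+Lg=\gamma\nabla_p^*(f\nabla_pG-G\nabla_pf),
\]
which is \eqref{eq:FP} for this $u$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:balance} and \ref{lem:feedback}}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Multiplying \eqref{eq:FP} by $\ln g_t$ and integrating gives \eqref{eq:E}. The integrations by parts are justified because $\Pi$ has exponential tails and the integrands grow at most polynomially.

Under $\mu_t$, let $v_t(q)$ and $\Sigma_t(q)$ be the conditional mean and covariance of $p$ given $q$, and let $\bar u_t(q)$ be the conditional mean of $u_t$. These are bounded with bounded derivatives. The first two moment equations read
\[
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad a:=\partial_tv+(v\cdot\nabla)v=\bar u-\gamma v-\nabla V-\rho^{-1}\nabla\cdot(\rho\Sigma).
\]
In particular, $a$ grows at most linearly. Let $\dot X_t=v_t(X_t)$ with $X_\tau\sim\rho_\tau$. Then $X_t\sim\rho_t$, and $\ddot X_t=a_t(X_t)$ is bounded in $L^2$.

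For $Y\sim\nu$ on the same probability space, put $d_Y(t)=\frac12\E\|X_t-Y\|^2$. These functions have uniformly bounded second derivatives. Moreover $D_t=\min_Yd_Y(t)$, with minimiser $Y=r_t(X_t)$. Thus $D$ is semiconcave, so the singular part of $\ddot D$ is nonpositive. At almost every $t$, comparison with the function $d_Y$ that touches $D$ from above gives
\begin{equation}\label{eq:second}
\dot D=\langle v,\xi\rangle_\rho=\Cur,\qquad\ddot D\le\|v\|_\rho^2+\langle a,\xi\rangle_\rho.
\end{equation}
By the stability in (F4), $\Cur$ is continuous, so $\dot D=\Cur$ everywhere.

Since $\rho>0$, the map $r$ is the gradient of a finite convex function on $\R^d$. Its distributional derivative is a positive semidefinite matrix measure that dominates $\nabla r\dd q$. We integrate by parts with a cutoff, whose error vanishes because $r\in L^2(\rho)$. This gives
\[
-\int\xi\cdot\nabla\cdot(\rho\Sigma)\dd q\le\int\big(\Tr\Sigma-\Tr(\Sigma\nabla r)\big)\dd\rho.
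\]
Applying $x\ge1+\ln x$ to the eigenvalues of $\Sigma^{1/2}\nabla r\,\Sigma^{1/2}$ gives $\Tr(\Sigma\nabla r)\ge d+\ln\det\Sigma+\ln\det\nabla r$. By (F3) and (F4),
\[
\|v\|_\rho^2-\int\xi\cdot\nabla\cdot(\rho\Sigma)\dd q\le2K+\Ent(\nu)-\Ent(\rho).
\]
Convexity gives $-\langle\nabla V,\xi\rangle_\rho\le\int V\dd\nu-\int V\dd\rho-\sigma D$. Inserting both bounds in \eqref{eq:second},
\[
\ddot D\le2K+H_\nu-H-\sigma D-\gamma\Cur+\langle u,\xi\rangle_\mu.
\]
Finally, $2K-H=3K-E\le\frac32J-E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:feedback}]
Run \eqref{eq:UL} from $g_\tau\Pi$ with friction $\tilde\gamma$ and the added force
\[
F_t(q,p)=k_t\,\chi(q,p)\big(\zeta_t(q)-q\big).
\]
Here $\chi$ is smooth and compactly supported, $0\le\chi\le1$, and $\chi=1$ on the ball of radius $R$. The field $\zeta_t\in C_c^\infty$ will be piecewise constant in time. By \eqref{eq:FK}, this is a controlled path with $u=F-(\tilde\gamma-\gamma)w$. Its error is
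\[
e=F+k\xi=k\big(\chi(\zeta-r)+(1-\chi)\xi\big).
\]

\emph{A priori bound.} Suppose that $\|\zeta_t-r_t\|_{L^4(\rho_t)}\le1$ up to some time. The norm $\|r_t\|_{L^4(\rho_t)}$ depends only on $\nu$, so $\|F_t\|_{L^4(\mu_t)}$ is at most a constant times $1+\|q\|_{L^4(\rho_t)}$. Gronwall's lemma bounds the fourth moments of $\mu_t$, and \eqref{eq:E} gives $\dot E\le\|F\|_\mu^2/(4\tilde\gamma)$. Hence, up to that time,
\begin{equation}\label{eq:apriori}
E_t+\int\|(q,p)\|^4\dd\mu_t\le M-1,
\end{equation}
where $M$ does not depend on $\chi$ or $\zeta$.

\emph{A finite family of fields.} The set $\mathcal K=\{\rho:\KL(\rho\|\pi)\le M,\ \int\|q\|^4\dd\rho\le M\}$ is compact for $\W$. Let $r_\rho$ be the optimal map from $\rho$ to $\nu$. For $\zeta\in C_c^\infty$, the function $\rho\mapsto\|\zeta-r_\rho\|_{L^4(\rho)}$ is continuous on $\mathcal K$. This follows from (F4), because the second marginal of the plans is fixed and has a finite fourth moment.

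Fix $\epsilon\in(0,1)$. As $C_c^\infty$ is dense in each $L^4(\rho)$, the open sets $\{\rho:\|\zeta-r_\rho\|_{L^4(\rho)}<\epsilon\}$ cover $\mathcal K$. Choose a finite subcover, and $\ell>0$ such that every closed ball of radius $\ell$ in $\mathcal K$ lies in one of its members.

\emph{Construction.} Divide $[\tau,T]$ into steps of length at most $\ell M^{-1/4}$. At the beginning $t_i$ of a step, choose the field whose open set contains the ball around $\rho_{t_i}$, and keep it during the step. As long as the left side of \eqref{eq:apriori} is at most $M$, we have $\rho_t\in\mathcal K$ and $\W(\rho_t,\rho_{t_i})\le M^{1/4}(t-t_i)\le\ell$. Therefore $\|\zeta_t-r_t\|_{L^4(\rho_t)}<\epsilon$, and \eqref{eq:apriori} holds. Its left side is continuous in time, so it never reaches $M$, and the construction continues up to $T$.

By the H\"older and Markov inequalities,
\[
\|e_t\|_{\mu_t}\le|k_t|\big(\epsilon+\|\xi_t\|_{L^4(\rho_t)}M^{1/4}/R\big).
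\]
The norm of $\xi_t$ is bounded in terms of $M$ and $\nu$. Taking $\epsilon$ small and $R$ large completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. \emph{IEEE Trans. Inf. Theory}, 2025.

\bibitem{ACZ} J.~M. Altschuler, S.~Chewi and M.~S. Zhang. Shifted composition IV: toward ballistic acceleration for log-concave sampling. Preprint, 2025.

\bibitem{AG} L.~Ambrosio and W.~Gangbo. Hamiltonian ODEs in the Wasserstein space of probability measures. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{ADR} J.-F. Aujol, C.~Dossal and A.~Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{Birrell} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, L.~Rey-Bellet and J.~Wang. Variational representations and neural network estimation of R\'enyi divergences. \emph{SIAM J. Math. Data Sci.} 3, 2021.

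\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.

\bibitem{BN} A.~Borkowski and N.~N\"usken. The Fenchel game of underdamped Langevin dynamics: insights into accelerated convergence. arXiv:2609.07812, 2026.

\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.

\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{Fleming} W.~H. Fleming. Exit probabilities and optimal stochastic control. \emph{Appl. Math. Optim.} 4, 1978.

\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.

\bibitem{GW} A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations} 253, 2012.

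\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.

\bibitem{LL1} B.~Li and J.~Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.

\bibitem{LL2} B.~Li and J.~Lu. Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831, 2026.

\bibitem{Lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem{McCann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem{Mon} P.~Monmarch\'e. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186, 2026.

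\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{Nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem{SBC} W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.

\end{thebibliography}

\end{document}
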